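\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vc}

\title[Cotype and the critical margin]{The VC dimension of expanded balls beyond $L_p$: cotype and the critical margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\emph{Ivanov, Jung,} and \emph{Nasz\'odi} proved that the partial concept class of \emph{expanded balls} in $L_p$ has finite VC dimension at every margin $\delta>0$. They suggested that this extends to other Banach spaces, possibly in terms of cotype.

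We show that cotype does not suffice, even if one is free to change the norm. In the Schatten class $S_p$, $p\ne2$, which has the same type and cotype as $L_p$, \emph{every equivalent norm} has infinite VC dimension and violates the Dense Neighborhood Lemma when $1+\delta<2^{|1/p-1/2|}$. Dimension-free bounds return above a \emph{critical margin} of order $|1/p-1/2|$, which for $S_4$ is exactly $2^{1/4}-1$. A metric space with finite VC dimension at all margins must distort the trace norm on $N\times N$ matrices by $N^{1/2-o(1)}$, and this exponent is optimal.

We also show what cotype does give. A Banach lattice has finite cotype if and only if some equivalent norm has critical margin below the universal bound $2$. In Orlicz and mixed-norm spaces the VC dimension is $\delta^{-q-o(1)}$, where $q$ is the cotype index.

Finally, linearization is not necessary for a dimension-free bound: an explicit set system of VC dimension two cannot be represented by half-spaces with a margin in any Banach space of non-trivial type.
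\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Partial concept classes and expanded balls}
A \emph{partial concept class} (PCC), in the sense of Alon, Hanneke, Holzman and Moran \cite{AHHM}, is a family of colorings of a ground set by black, grey and white. A finite set is \emph{shattered} if each of its black-and-white colorings is the restriction of a member of the family. The \emph{VC dimension} is the supremum of the sizes of shattered sets. It is finite exactly when the class is PAC learnable \cite{AHHM}.

Let $(M,d)$ be a metric space and let $r,\delta>0$. The \emph{expanded ball} with center $c$, radius $r$ and margin $\delta$ colors $x$ black if $d(x,c)\le r$, white if $d(x,c)>(1+\delta)r$, and grey otherwise. Letting $c$ range over $M$ gives a PCC. We write $\vc_M(\delta)$ for the supremum over $r$ of its VC dimension. In a normed space we may take $r=1$. The triangle inequality gives $\vc_M(2)\le1$, and in general no smaller margin gives a finite bound \cite{ALMW}. Thus every metric space has a \emph{critical margin}
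\[
 \delta_*(M)=\inf\{\delta>0:\vc_M(\delta)<\infty\}\in[0,2].
\]

\subsection*{Prior work}
Half-spaces with a margin have finite VC dimension on the unit ball of a Banach space, at every margin, precisely when the space has non-trivial type \cite{Gurvits}. For balls, Bourneuf, Charbit and Thomass\'e \cite{BCT} treated Euclidean space and the Hamming cube, and derived their Dense Neighborhood Lemma. Ivanov, Jung and Nasz\'odi \cite{IJN} proved that $\vc_{L_p}(\delta)$ has order $\delta^{-\max\{2,p\}}$ for $1\le p<\infty$. Their method is to linearize a power of the distance in a feature space of non-trivial type. The exponent $\max\{2,p\}$ is the cotype of $L_p$, and they proposed cotype as a possible basis for a general theorem.

Two older lines of work are relevant. The first is stability in the sense of Krivine and Maurey \cite{KM}. A space whose ultrapowers are all stable has critical margin $0$, by compactness. This applies to iterated $L_p$-spaces \cite{Raynaud}, but gives no bound on the VC dimension. Non-commutative $L_p$-spaces can fail to be stable \cite{Marcolino}.

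The second concerns the reach of linearization. Ben-David, Eiron and Simon \cite{BES} showed that classes of bounded VC dimension need not be large-margin classes in Hilbert space. Ashlagi, Livni, Moran and Waknine \cite{ALMW} asked the analogous question for Banach spaces. They gave a real-valued counterexample, in which the obstruction is super-polynomial growth of the sample complexity as the margin tends to zero.

\subsection*{Our results}
The Schatten class $S_p$ consists of the compact operators on real $\ell_2$ whose singular values lie in $\ell_p$. We write $S_p^N$ for its subspace of $N\times N$ matrices. The space $S_p$ has the same type and cotype as $L_p$, and is uniformly convex for $1<p<\infty$ \cite{TJ}. Our main theorem shows that its balls behave very differently.

\begin{thm}[Phase transition in Schatten classes]\label{thm:schatten}
Let $1\le p<\infty$ and $\kappa=|1/p-1/2|$.
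\begin{enumerate}
\item[(i)] Every equivalent norm on $S_p$ has critical margin at least $2^\kappa-1$. More precisely, if $M$ is any metric space and $\lambda>1+\delta_*(M)$, then every bi-Lipschitz embedding of $S_p^N$ into $M$ has distortion at least
\[
 c\,N^{\kappa-\log_2\lambda},
\]
where $c>0$ does not depend on $N$.
\item[(ii)] If $p>1$ and $1+\delta>9^\kappa$, then, with $p^*=\max\{p,p/(p-1)\}$,
\[
 \vc_{S_p}(\delta)\le\Bigl(\frac{3}{1+\delta-9^\kappa}\Bigr)^{p^*}+2 .
\]
\item[(iii)] If $(1+\delta)^4>2$, then $\vc_{S_4}(\delta)\le C\bigl((1+\delta)^4-2\bigr)^{-4}+1$ with an absolute constant $C$. Hence $\delta_*(S_4)=2^{1/4}-1$.
\end{enumerate}
\end{thm}

In particular, $\kappa\log2\le\delta_*(S_p)\le4\kappa$. If $\delta_*(M)=0$, the distortion in (i) is at least $N^{\kappa-o(1)}$, while the identity map into the Hilbert space $S_2$ has distortion $N^\kappa$. So, up to a factor $N^{o(1)}$, no space with critical margin $0$ approximates a Schatten norm better than the Frobenius norm does.

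The next two theorems describe what survives of the proposed role of cotype.

\begin{thm}[Cotype and the critical margin]\label{thm:lattice}
A Banach lattice has finite cotype if and only if it has an equivalent norm with critical margin less than $2$. The number $2$ cannot be lowered: for every $\delta<2$ there is a Banach lattice of finite cotype on which every equivalent norm has critical margin at least $\delta$.
\end{thm}

Let $q_X$ be the infimum of those $q$ for which $X$ has cotype $q$.

\begin{thm}[Orlicz and mixed-norm spaces]\label{thm:orlicz}
Let $\varphi$ be an Orlicz function, let $m\ge0$ and $1\le p_1,\dots,p_m<\infty$, and let
\[
 X=L_\varphi(L_{p_1}(\cdots(L_{p_m})\cdots)),
\]
with all function spaces taken over $(0,\infty)$. If $X$ has cotype $q<\infty$, then, for all small $\delta$,
\[
 c\,\delta^{-q_X}\le\vc_X(\delta)\le C\,\delta^{-q}\log^C(2/\delta),
\]
where $c,C>0$ depend only on $X$ and $q$. Thus $\delta_*(X)=0$ if and only if $X$ has finite cotype, and then $\vc_X(\delta)=\delta^{-q_X-o(1)}$.
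\end{thm}

A logarithm is needed already in $L_2(L_1)$; see Remark~\ref{rem:log}.

We next show that the linearization theorem of \cite{IJN} has no converse. A set system on $V$ is \emph{represented with margin $\gamma$} in a Banach space $F$ if there is a map $u$ from $V$ to the unit ball of $F$ with the following property. For each set $B$ of the system there is $f\in F^*$, $\norm f\le1$, such that $f(u(y))-f(u(x))\ge\gamma$ whenever $x\in B$ and $y\notin B$.

\begin{thm}[Finite VC dimension without linearization]\label{thm:nolin}\leavevmode
\begin{enumerate}
\item[(i)] There is a set system of VC dimension two that is not represented with positive margin in any Banach space of non-trivial type.
\item[(ii)] There is a space $X$ isomorphic to $\ell_1$, with $\vc_X(\delta)\le C\delta^{-4}$ for $0<\delta\le1$, whose unit ball admits no identity
\[
 \norm{x-c}^\theta=\langle\Phi(x),\Psi(c)\rangle+\psi(c)
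\]
with $\theta>0$ and bounded maps $\Phi,\Psi$ into a space of non-trivial type and its dual.
\end{enumerate}
\end{thm}

Finally, we say that the \emph{Dense Neighborhood Lemma} (DNL) holds in $X$ with margin $\tau$ if the following is true for all $\beta,\rho>0$. Suppose that a finite set $V$ lies in a ball of radius $\rho$, and that every point of $V$ is within distance $1$ of at least $\beta|V|$ points of $V$. Then $V$ is covered by a number, bounded independently of $V$, of balls of radius $1+\tau$ centered in $V$.

\begin{thm}[DNL in Schatten classes]\label{thm:dnl}
Let $1\le p<\infty$ and $0<\tau<2^{|1/p-1/2|}-1$, and let $\nu$ be an equivalent norm on $S_p$. For every finite graph there are distinct points $y_v\in S_p$, indexed by its vertices, such that for $u\ne v$
\[
 \nu(y_u-y_v)\le1\ \text{ if $uv$ is an edge},\qquad
 \nu(y_u-y_v)>1+\tau\ \text{ otherwise}.
\]
Consequently the DNL with margin $\tau$ fails for $\nu$. In $S_4$ with its usual norm, the DNL holds for $\tau>2^{1/4}-1$ and fails for $\tau<2^{1/4}-1$.
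\end{thm}

Two questions are left open. We do not know the exact value of $\delta_*(S_p)$ for $p\notin\{2,4\}$. Nor do we know whether the first assertion of Theorem~\ref{thm:lattice} holds for all Banach spaces.

\subsection*{Ideas and techniques}
We first characterize the critical margin by an inequality that is \emph{linear in the metric}: on average, white distances exceed black distances by at most a given factor. Such an inequality survives averaging over symmetries, and it can be iterated. In a matrix space, a commuting pair of involutions and an anticommuting pair can be at the same Frobenius distance, while the two differences have ranks in ratio $1:2$. Any pattern of commuting and anticommuting pairs can be realized. Iterating the inequality over all dyadic ranks overcomes any fixed distortion.

The upper bounds use three different arguments: interpolation for $S_p$, linearization up to one non-negative term for $S_4$, and an induction on localized Rademacher averages for mixed norms. Theorem~\ref{thm:nolin} rests on Lafforgue's fast Fourier transform argument \cite{Lafforgue}, together with the observation that the underlying incidence structure has VC dimension two.

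\subsection*{Structure of the paper}
Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:master} proves the comparison inequality. Theorems~\ref{thm:schatten}--\ref{thm:dnl} are proved, in this order, in Sections~\ref{sec:schatten}--\ref{sec:dnl}. Two estimates for Rademacher averages are deferred to the appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Combinatorial tools}
For an even integer $k$, let $\Omega$ be the set of pairs $(i,A)$ with $i\in[k]=\{1,\dots,k\}$, $A\subseteq[k]$ and $|A|=k/2$. Give it the uniform probability. Put $\sigma(i,A)=-1$ if $i\in A$, and $\sigma(i,A)=1$ otherwise. We write $\Omega_\pm=\{\sigma=\pm1\}$, and $\EE_\pm,\PP_\pm$ for expectation and probability conditioned on $\Omega_\pm$. Thus
\[
 \EE_\pm G=\EE(1\pm\sigma)G,
\]
and $\EE\sigma G=0$ if $G$ depends only on $i$ or only on $A$.

If $x_1,\dots,x_k$ are shattered by expanded balls, $c_A$ denotes a center for which the points indexed by $A$ are black and the others are white. In a normed space we translate so that $c_{[k]}=0$. Then
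\begin{equation}\label{eq:normalize}
 \norm{x_i}\le1,\qquad \norm{c_A}\le2\quad\text{for }A\ne\varnothing .
\end{equation}
By keeping one point black and discarding it, we obtain \eqref{eq:normalize} for all $A$. Hence restricting points and centers to balls of radius $\rho\ge1$ and $R\ge2$, as in \cite{IJN}, changes the VC dimension by at most one.

\begin{prp}[Disambiguation \cite{AHHM}]\label{prp:ahhm}
For a PCC of VC dimension at most $n$ on $[k]$, where $n\ge1$ and $k\ge2$, there is a family of at most $\exp(Cn\log^2k)$ subsets of $[k]$ such that, for every concept, some member contains all its white points and none of its black points. Here $C$ is absolute.
\end{prp}

\begin{prp}[Induced Ramsey theorem; see {\cite[Section~9.3]{Diestel}}]\label{prp:ramsey}
For every finite graph $G$ and every $r$ there is a finite graph $H$ such that each $r$-coloring of the edges of $H$ is constant on the edges of some induced copy of $G$.
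\end{prp}

\subsection{Cotype and Rademacher sums}
Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs. A Banach space has \emph{cotype} $q\ge2$ if
\[
 \sum_i\norm{x_i}^q\le C^q\,\EE\Bigl\|\sum_i\eps_ix_i\Bigr\|^q
\]
for some $C$ and all finite sequences. It has \emph{non-trivial type} if $\EE\norm{\sum_i\eps_ix_i}^s\le T^s\sum_i\norm{x_i}^s$ for some $s>1$ and $T<\infty$.

\begin{prp}[Maurey--Pisier \cite{MP}]\label{prp:mp}
An infinite-dimensional Banach space $X$ contains almost isometric copies of $\ell_{q_X}^N$ for all $N$. Here $q_X=\infty$ if $X$ has no finite cotype.
\end{prp}

We use two facts from \cite[Chapter~4]{LedT} about $Z=\sup_{t\in T}|\sum_i\eps_it_i|$, where $T\subset\R^n$ is bounded. The \emph{contraction principle} says that replacing each $t_i$ by $h_i(t_i)$, where $h_i$ is $K$-Lipschitz and $h_i(0)=0$, multiplies $\EE Z$ by at most $2K$. \emph{Kahane's inequality} says that $(\EE Z^m)^{1/m}\le C_0\sqrt m\,\EE Z$ for $m\ge1$. For such suprema it implies
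\begin{gather}
 \EE\max_{j\le J}Z_j\le C\sqrt{\log 2J}\,\max_{j\le J}\EE Z_j,\label{eq:max}\\
 \EE(Z-a)_+\le a^{1-m}\,\EE Z^m\le 2^{-m}a\qquad\text{if }a\ge2C_0\sqrt m\,\EE Z .\label{eq:tail}
\end{gather}

\section{The master theorem: a comparison inequality}\label{sec:master}

\begin{dfn}
A metric space satisfies $I(k,\lambda)$ if
\[
 \EE_+\,d(x_i,c_A)\le\lambda\,\EE_-\,d(x_i,c_A)
\]
for all families of points $(x_i)_{i\in[k]}$ and $(c_A)_{|A|=k/2}$.
\end{dfn}

Replacing $c_A$ by $c_{[k]\setminus A}$ shows that $\EE_+$ and $\EE_-$ may then be interchanged.

\begin{thm}[Finite VC dimension $\Leftrightarrow$ comparison]\label{thm:master}
If $M$ satisfies $I(k,1+\delta)$, then $\vc_M(\delta)<k$. Conversely, if $\lambda>1+\delta_*(M)$, then $M$ satisfies $I(k,\lambda)$ for all large even $k$.
\end{thm}

\begin{proof}
A shattered set of size $k$ violates $I(k,1+\delta)$, which proves the first assertion.

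For the second, choose $\delta<\lambda-1$ and $n\ge1$ with $\vc_M(\delta)\le n$. Put $D=d(x_i,c_A)$ and $\mu=\EE D$; we may assume that $\mu>0$. Choose a point $o$ among the centers so that $a_i=d(x_i,o)$ has mean at most $\mu$. Then $b_A=d(c_A,o)$ has mean at most $2\mu$. For a parameter $t>0$, let
\[
 I=\{i:a_i\le t\mu\},\qquad J=\{A:b_A\le t\mu\},\qquad G=I\times J.
\]

We first deal with the complement of $G$. By the triangle inequality,
\[
 |D\one_{G^c}-a\one_{I^c}-b\one_{J^c}|\le b\one_{I^c}+a\one_{J^c}.
\]
Since $i$ and $A$ are independent, Markov's inequality bounds the mean of the right-hand side by $4\mu/t$. The functions $a\one_{I^c}$ and $b\one_{J^c}$ are orthogonal to $\sigma$. Therefore
\begin{equation}\label{eq:far}
 \EE_+D\one_{G^c}\le\EE_-D\one_{G^c}+8\mu/t .
\end{equation}

Now fix $r>0$. Apply Proposition~\ref{prp:ahhm} to the PCC induced on $[k]$ by the expanded balls of radius $r$. We obtain a family $\mathcal F$ and sets $S_A\in\mathcal F$ with
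\[
 \{i:d(x_i,c_A)>(1+\delta)r\}\subseteq S_A\subseteq\{i:d(x_i,c_A)>r\}.
\]
Hence
\[
 \PP_+\bigl(G,\ D>(1+\delta)r\bigr)-\PP_-\bigl(G,\ D>r\bigr)
 \le\frac2k\,\EE_A\max_{S\in\mathcal F}\Bigl|\sum_{i\in S\cap I}\sigma(i,A)\Bigr|.
\]
Each inner sum is centered and subgaussian with variance parameter $k$, by Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. So the right-hand side is at most $\eta=C\sqrt{n/k}\,\log k$. As $D\le2t\mu$ on $G$, integration over $0<r<2t\mu$ gives
\[
 \EE_+D\one_G\le(1+\delta)\bigl(\EE_-D\one_G+2t\mu\eta\bigr).
\]
Add \eqref{eq:far} and take $t=\eta^{-1/2}$. Since $2\mu=\EE_+D+\EE_-D$, we get
\[
 \EE_+D\le(1+\delta)\EE_-D+(5+\delta)\sqrt\eta\,(\EE_+D+\EE_-D).
\]
Finally, $\eta\to0$ as $k\to\infty$, independently of the points.
\end{proof}

\section{Schatten classes}\label{sec:schatten}

\subsection{Below the critical margin}
We symmetrize the metric by a fixed-point argument, as in \cite[Section~3]{BS}, and then compare consecutive dyadic ranks.

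\begin{proof}[Proof of Theorem~\ref{thm:schatten}(i)]
We may assume that $\lambda<2^\kappa$. By Theorem~\ref{thm:master}, $M$ satisfies $I(k,\lambda)$ for some $k$. After adjusting $c$ and passing to a corner of the matrices, we may assume that $N=2^L$ with $L\ge k$.

An embedding of distortion $K$ gives, after rescaling, a metric $d$ on $S_p^N$ that satisfies $I(k,\lambda)$ and
\[
 \norm{x-y}_p\le d(x,y)\le K\norm{x-y}_p .
\]
The set of all such metrics is convex, pointwise compact and invariant under translations. By the Markov--Kakutani theorem it contains a translation-invariant metric. This metric is continuous, so we can average it over the isometries $x\mapsto gxh$, with $g,h\in O(N)$. We may therefore assume that $d(x,y)=\nu(x-y)$, where $\nu(z)$ depends only on the singular values of $z$.

Let $P_j$ be a matrix with $2^j$ singular values equal to $2^{-j/2}$ and all others zero. Fix $k\le j\le L$. On $\R^{\FF_2^j}$, viewed as a coordinate subspace of $\R^N$, define
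\[
 U_ie_s=(-1)^{s_i}e_s,\qquad V_Ae_s=e_{s+\one_A}.
\]
These are symmetric involutions. If $i\in A$, they anticommute, and $(U_i-V_A)^2=2$. If $i\notin A$, they commute, and $(U_i-V_A)^2=2-2U_iV_A$. In that case $U_iV_A$ is a symmetric involution with zero diagonal, so half the eigenvalues of the square are $4$ and half are $0$.

It follows that $2^{-(j+1)/2}(U_i-V_A)$ has the singular values of $P_j$ on $\Omega_-$ and those of $P_{j-1}$ on $\Omega_+$. Using $I(k,\lambda)$ in both directions, we obtain
\[
 \lambda^{-1}\le\nu(P_j)/\nu(P_{j-1})\le\lambda .
\]
Since $\norm{P_j}_p=2^{j(1/p-1/2)}$, comparing $P_k$ with $P_L$ yields $2^{\kappa(L-k)}\le K\lambda^{L-k}$. This is the distortion bound.

If $M$ is $S_p$ with an equivalent norm, the distortion is bounded in $N$. Hence every $\lambda>1+\delta_*(M)$ is at least $2^\kappa$.
\end{proof}

\subsection{Above the critical margin}
We use the Riesz--Thorin theorem for the complex spaces $L_p(S_p)$, $1\le p\le\infty$, over finite probability spaces; see \cite{PX}. Its use for distance inequalities in $L_p$ is classical \cite{WW}.

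Define an operator $Q$ and its transpose by
\[
 (Qx)(A)=\EE_i\,\sigma(i,A)x_i,\qquad (Q^*c)(i)=\EE_A\,\sigma(i,A)c_A .
\]
Both have norm at most $1$ on $L_1(S_1)$ and on $L_\infty(S_\infty)$. For $i\ne j$ we have $\EE_A\sigma(i,A)\sigma(j,A)=-1/(k-1)$, so
\[
 \E{}_A\norm{(Qx)(A)}_2^2=\frac{\EE_i\norm{x_i}_2^2-\norm{\EE_ix_i}_2^2}{k-1}.
\]
Thus both have norm at most $(k-1)^{-1/2}$ on $L_2(S_2)$. By interpolation,
\begin{equation}\label{eq:Q}
 \norm Q,\ \norm{Q^*}\le(k-1)^{-1/p^*}\qquad\text{on }L_p(S_p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}(ii)]
Let $E_1$ and $E_2$ be the conditional expectations on $\Omega$ given $i$ and given $A$, and put $\Pi=E_1+E_2-\EE$. This is the orthogonal projection onto functions of the form $f(i)+g(A)$. For a function $G$ on $\Omega_-$, extended by zero to $\Omega$, let $TG$ be the restriction of $2\Pi G$ to $\Omega_+$. Both halves carry their uniform probabilities.

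Up to sign, each of the three terms of $T$ is a mean-preserving averaging operator. So $\norm T\le3$ on $L_1(S_1)$ and $L_\infty(S_\infty)$. Since $G$ vanishes on $\Omega_+$, the function $TG$ is also the restriction of $(2\Pi-\mathrm{Id})G$. The operator $2\Pi-\mathrm{Id}$ is a reflection, so $\norm T\le1$ on $L_2(S_2)$. Hence $\norm T\le3^{2\kappa}$ on $L_p(S_p)$.

Take a shattered set of even size $k$ satisfying \eqref{eq:normalize}, and put $F(i,A)=x_i-c_A$. Then $\Pi F=F$ and $\Pi(\sigma F)=Qx-Q^*c$. Since $2\one_{\Omega_-}=1-\sigma$, we have
\[
 F=T(F|_{\Omega_-})+Qx-Q^*c\qquad\text{on }\Omega_+ .
\]
Both $i$ and $A$ are uniformly distributed on $\Omega_+$. Taking norms and using \eqref{eq:Q}, we find
\[
 1+\delta<9^\kappa+3(k-1)^{-1/p^*}.
\]
Solving for $k$, and allowing one more point for parity, gives the result.
\end{proof}

\subsection{The exact threshold for $p=4$}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}(iii)]
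Take a shattered set of even size $k$ satisfying \eqref{eq:normalize}. Using the isometry $x\mapsto2^{-1/4}\bigl(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\bigr)$, we may assume that all points and centers are self-adjoint. Write
\[
 z=x_i-c_A=w+u_i+v_A,
\]
where $w=\EE x-\EE c$, $u_i=x_i-\EE x$ and $v_A=\EE c-c_A$. Then $z^2=Y+W$, where
\[
 W=uv+vu,\qquad Y=Y_1+Y_2,\qquad Y_1=(w+u)^2-w^2,\qquad Y_2=(w+v)^2 .
\]

Suppose that $F(i)$ and $G(A)$ are bounded by absolute constants in $S_r$ and $S_{r/(r-1)}$ respectively, with $r\in\{4/3,2,4\}$. By \eqref{eq:Q} and H\"older's inequality,
\begin{equation}\label{eq:blind}
 \EE_\pm\tr(FG)=\EE\tr(FG)\pm\EE_A\tr\bigl((QF)G\bigr)=\EE\tr(FG)+O(k^{-1/4}).
\end{equation}
This applies to $\tr(Y_1Y_2)$, to $\tr(u^2v^2)$, and to both terms of
\[
 \tr(YW)=\tr\bigl((Y_1u+uY_1)v\bigr)+\tr\bigl(u(vY_2+Y_2v)\bigr).
\]
Moreover $\EE\tr(YW)=0$, because $\EE u=\EE v=0$. Therefore
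\begin{equation}\label{eq:fourth}
 \EE_\pm\norm z_4^4=\EE\norm Y_2^2+\EE_\pm\norm W_2^2+O(k^{-1/4}).
\end{equation}
The equation with the minus sign shows that $\EE\norm Y_2^2\le1+O(k^{-1/4})$.

Put $\alpha=\EE u^2$ and $\beta=\EE v^2$. Since $\norm W_2^2\le4\tr(u^2v^2)$, equation \eqref{eq:blind} gives $\EE_+\norm W_2^2\le4\tr(\alpha\beta)+O(k^{-1/4})$. Also,
\[
 4\tr(\alpha\beta)\le\norm{\alpha+\beta}_2^2\le\norm{w^2+\alpha+\beta}_2^2=\norm{\EE Y}_2^2\le\EE\norm Y_2^2 .
\]
Now \eqref{eq:fourth} with the plus sign yields $(1+\delta)^4\le2+O(k^{-1/4})$, which is the required bound. The equality $\delta_*(S_4)=2^{1/4}-1$ follows from part (i).
\end{proof}

\section{Banach lattices}\label{sec:lattice}

Call a lattice norm \emph{exactly $q$-concave} if
\[
 \norm x^q+\norm y^q\le\norm{(|x|^q+|y|^q)^{1/q}}^q\qquad\text{for all }x,y.
\]
For $q\ge2$ such a lattice has cotype $q$. Conversely, a lattice of finite cotype has an equivalent lattice norm that is exactly $q$-concave for some $q<\infty$; see \cite[Sections~1.d and~1.f]{LT}. The following three lemmas together prove Theorem~\ref{thm:lattice}.

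\begin{lem}\label{lem:nocotype}
Every Banach space without finite cotype has critical margin $2$.
\end{lem}

\begin{proof}
In $\ell_\infty^k$, take $x_i=2e_i$ and $c_A=\one_A-\one_{[k]\setminus A}$. Their distance is $1$ if $i\in A$ and $3$ otherwise. Apply Proposition~\ref{prp:mp}.
\end{proof}

\begin{lem}
If $X$ is exactly $q$-concave, then $\vc_X(\delta)\le3$ for some $\delta<2$ depending only on $q$.
\end{lem}

\begin{proof}
Let $1<\delta<2$ and suppose that $x_1,\dots,x_4$ are shattered. Put $c=c_{\{1,2,3\}}$, $c'=c_{\{1,2,3,4\}}$, $\bar x=(x_1+x_2)/2$ and $\bar c=(c+c')/2$. Consider
\[
 z_1=(x_1-x_2)/2,\qquad z_2=(c-c')/2,\qquad z_3=\bar x-\bar c .
\]
Measuring distances to $c_{\{1\}}$ and to $x_4$ shows that $\norm{z_1},\norm{z_2}>\delta/2>\delta-1$. The identity
\[
 x_3-c_{\{1,2\}}=(x_3-\bar c)-z_3+(\bar x-c_{\{1,2\}})
\]
shows that $\norm{z_3}>\delta-1$ as well.

The four vectors $z_3\pm z_1\pm z_2$ are the differences between $x_1,x_2$ and $c,c'$. So $g=\EE|\sum_j\eps_jz_j|$ has norm at most $1$. For real numbers, and hence in any Banach lattice, $g\ge|z_j|$ and $2g\ge\sum_j|z_j|$. The second inequality can be written as $g\le\sum_j(g-|z_j|)$. The first, together with exact concavity, gives $\norm{g-|z_j|}^q\le\norm g^q-\norm{z_j}^q$. Thus
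\[
 \delta-1\le\norm g\le3\bigl(1-(\delta-1)^q\bigr)^{1/q},
\]
which is false for $\delta$ close to $2$.
\end{proof}

\begin{lem}
For every $0<\delta<2$ there is a Banach lattice of finite cotype on which every equivalent norm has critical margin at least $\delta$.
\end{lem}

\begin{proof}
Choose $0<\eta<1$, and then $q\ge2$, so that $b=\eta^{-2/q}(1+2\eta)$ satisfies $b(1+\delta)<3$. Fix an even $k$. Take a finite probability space with mutually independent events $S_i$ ($i\in[k]$) and $T_A$ ($|A|=k/2$), each of probability $\eta$. Let $(h_j)$ list the constant function $1$ and the densities $\eta^{-2}\one_{S_i\cap T_A}$ with $(i,A)\in\Omega_+$. Define a lattice $E_k$ of functions on this space by
\[
 \norm x=\sup\Bigl\{\Bigl(\sum_j\Bigl(\int h_jw_j|x|\Bigr)^q\Bigr)^{1/q}:\ w_j\ge0,\ \sum_jw_j^q\le1\text{ pointwise}\Bigr\}.
\]

This norm is exactly $q$-concave. Indeed, given weights $w_j$ for $x$ and $w_j'$ for $y$, use the weights $(w_j^q|x|^q+w_j'^q|y|^q)^{1/q}/g$ on the support of $g=(|x|^q+|y|^q)^{1/q}$, and apply Minkowski's integral inequality.

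Put $\mu(x)=\max_j\int h_j|x|$. By H\"older's inequality,
\[
 \Bigl(\int h_jw_j|x|\Bigr)^q\le\mu(x)^{q-1}\eta^{-2}\int w_j^q|x| .
\]
Summing over $j$, we see that $\mu(x)\le\norm x\le\eta^{-2/q}\mu(x)$.

Let $x_i=2\one_{S_i}$, $c_A=1-2\one_{T_A}$ and $z(i,A)=x_i-c_A$. Then $|z(i,A)|=1+2\one_{S_i\cap T_A}$. Hence $\norm z\ge3$ on $\Omega_+$. On $\Omega_-$, independence gives $\mu(z)\le1+2\eta$, so $\norm z\le b$.

Let $E_{k,L}=E_k(E_k(\cdots))$ be the $L$-fold iterated space, and let $X$ be the $\ell_q$-sum of all the spaces $E_{k,L}$. Both operations preserve exact $q$-concavity, so $X$ has cotype $q$. In $E_{k,L}$, the norm of an elementary tensor is the product of the norms of its factors.

Suppose that a norm $\nu$ with $\norm\cdot\le\nu\le K\norm\cdot$ has critical margin less than $\delta$. By Theorem~\ref{thm:master} it satisfies $I(k,1+\delta)$ for some $k$. Apply this inequality to $z(\omega_1)\otimes\dots\otimes z(\omega_L)$, one factor at a time. It shows that the mean of $\nu$ over $\Omega_+^L$ is at most $(1+\delta)^L$ times its mean over $\Omega_-^L$. Thus $3^L\le K(1+\delta)^Lb^L$ for every $L$, a contradiction.
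\end{proof}

\section{Orlicz and mixed-norm spaces}\label{sec:orlicz}

An \emph{Orlicz function} is a convex, strictly increasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. For a measurable function $x$ with values in a Banach space $Y$, put
\[
 I_\varphi(x)=\int\varphi(\norm{x(\omega)}_Y)\,d\omega .
\]
The space $L_\varphi(Y)$ carries the Luxemburg norm, whose unit ball is $\{I_\varphi\le1\}$.

The induction on the number of layers needs a hypothesis that improves when the centers are confined to a small ball.

\begin{dfn}
Let $q\ge2$. A Banach space $Y$ has property $(P_q)$ if there is $C$ such that, for all $y_1,\dots,y_n$ in its unit ball and all $0<R\le1$,
\[
 \EE\sup_{\norm c\le R}\Bigl|\sum_i\eps_i\bigl(\norm{y_i-c}-\norm{y_i}\bigr)\Bigr|\le Rn^{1-1/q}\log^C(8n/R).
\]
\end{dfn}

The real line has $(P_q)$ for every $q\ge2$, by the contraction principle. The next two lemmas are proved in the appendix.

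\begin{lem}[Integration]\label{lem:modular}
Suppose that $Y$ has $(P_q)$ and that
\begin{equation}\label{eq:growth}
 \varphi(st)\le Ks^q\varphi(t)\qquad\text{for all }s\ge1,\ t\ge0 .
\end{equation}
If $I_\varphi(x_i)\le1$ for $i\in[n]$, and $0<R\le1$, then
\[
 \EE\sup_{I_\varphi(c/R)\le1}\Bigl|\sum_i\eps_i\bigl(I_\varphi(x_i-c)-I_\varphi(x_i)\bigr)\Bigr|\le Rn^{1-1/q}\log^C(8n/R),
\]
where $C$ depends only on $Y$, $K$ and $q$.
\end{lem}

\begin{lem}[Adding a layer]\label{lem:layer}
If $Y$ has $(P_q)$ and $1\le p\le q$, then $L_p(Y)$ has $(P_q)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
Write $X=L_\varphi(Y)$ and suppose that $X$ has cotype $q$. Since $X$ contains each $\ell_{p_j}$, we have $p_j\le q$. By Lemma~\ref{lem:layer}, $Y$ has $(P_q)$.

To verify \eqref{eq:growth}, take disjoint sets $B_1,\dots,B_n$ of measure $1/(n\varphi(t))$. Every sum $\sum_j\pm t\one_{B_j}$ has norm $1$ in $L_\varphi$. Cotype gives $\norm{t\one_{B_1}}\le Cn^{-1/q}$, that is, $\varphi(n^{1/q}t/C)\le n\varphi(t)$. Now take $n=\lceil(Cs)^q\rceil$.

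Suppose that $n+1$ points are shattered. As in Section~\ref{sec:prelim}, we obtain $n$ points with $I_\varphi(x_i)\le1$ that are shattered using centers with $I_\varphi(c)\le K2^q$. A black point has $I_\varphi(x_i-c)\le1$. A white point has $I_\varphi(x_i-c)>1+\delta$, by convexity. So for each choice of signs there is a center with
\[
 \sum_i\eps_i\bigl(I_\varphi(x_i-c)-1-\delta/2\bigr)\ge n\delta/2 .
\]
Take expectations, noting that terms independent of $c$ have mean zero. Lemma~\ref{lem:modular}, applied to $\varphi/(K2^q)$ with $R=1$, gives
\[
 n\delta/2\le K2^qn^{1-1/q}\log^C(8n).
\]
This proves the upper bound.

By Proposition~\ref{prp:mp}, $\vc_X(\delta)\ge\sup_N\vc_{\ell^N_{q_X}}(2\delta)$. For small $\delta$ this is at least $c\delta^{-q_X}$, by the lower bound of \cite{IJN}. The last assertion of the theorem follows from the two bounds and Lemma~\ref{lem:nocotype}.
\end{proof}

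\begin{rem}\label{rem:log}
The space $L_2(L_1)$ has cotype $2$, but its VC dimension is at least $c\delta^{-2}\log(1/\delta)$. To see this, put $\delta=2^{1-m}$ with $m\ge2$, and take the $\ell_2$-sum of $\delta^{-2}$ copies of $L_1(\{-1,1\}^m)$. As points use the $m$ coordinate functions in each copy. Let a center be equal to $\one_{\{s\}}-\one_{\{-s\}}$ in each copy, with $s$ chosen separately for each copy. Its squared distance from the $i$-th coordinate function of a copy is
\[
 (1-s_i\delta)^2+(\delta^{-2}-1)\delta^2=2-2s_i\delta .
\]
So these $m\delta^{-2}$ points are shattered with margin $\delta$.
\end{rem}

\section{Finite VC dimension without linearization}\label{sec:nolin}

Let $R_n=\FF_2[t]/(t^n)$. A \emph{line} in $R_n^2$ is a set $\{(x,ax+b):x\in R_n\}$ with $a,b\in R_n$. Let $\mathcal L$ be the system of all lines on the disjoint union of the planes $R_n^2$.

\begin{lem}\label{lem:lines}
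The system $\mathcal L$ has VC dimension two.
\end{lem}

\begin{proof}
Two points of a line in $R_1^2$ are shattered. Three shattered points would lie on a line, and after subtracting its equation they would have the form $(x_j,0)$. The ideals of $R_n$ form a chain, so we can number the points so that $x_1-x_2$ divides $x_1-x_3$. A line through the first two points has $a(x_1-x_2)=0$. It therefore contains the third.
\end{proof}

The following estimate is in substance due to Lafforgue \cite{Lafforgue}, who used it to prove strong Banach property~(T). We give a proof directly from the type inequality.

\begin{lem}\label{lem:fft}
Let $F$ have non-trivial type. There is an integer $h$ such that the following holds whenever $n=hL$. If $g\colon R_n^2\to F$ satisfies $\norm{g(x,y)}\le1$ and $g(x,y+t^{n-1})=-g(x,y)$, then
\[
 \EE_{a,b}\norm{\EE_x\,g(x,ax+b)}\le2^{h-L}.
\]
\end{lem}

\begin{proof}
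Let $F$ have type $s>1$ with constant $T$, and choose $h$ with $Th^{1/s-1}\le1/2$. Let $D$ be the additive group of polynomials of degree less than $h$. For $f\colon D\to F$ and a character $\xi$ of $D$, translation invariance gives
\[
 \EE_x\,\xi(x)f(x)=\EE_x\,\xi(x)\,\frac1h\sum_{j<h}\xi(t^j)f(x+t^j).
\]
For a uniformly random character, the values $\xi(t^j)$ are independent signs. Hence
\begin{equation}\label{eq:walsh}
 \EE_\xi\norm{\EE_x\,\xi(x)f(x)}^s\le2^{-s}\,\EE_x\norm{f(x)}^s .
\end{equation}

Expand $g$ in the characters $\chi$ of the group $H=t^{n-h}R_n$, acting by translation on $y$. There are at most $2^h$ components, each bounded by $1$, and only characters with $\chi(t^{n-1})=-1$ occur. It therefore suffices to prove the bound $2^{-L}$ when $g(x,y+\eta)=\chi(\eta)g(x,y)$ for all $\eta\in H$, with such a character $\chi$.

For $a\in D$, let $\xi_a(x)=\chi(axt^{n-h})$. If $a\ne0$, some $x\in D$ has $axt^{n-h}=t^{n-1}$. So $a\mapsto\xi_a$ is a bijection from $D$ onto its character group.

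Now write $x,a\in R_n$ with digits in $D$, in opposite orders:
\[
 x=\sum_{j=1}^Lx_jt^{n-hj},\qquad a=\sum_{j=1}^La_jt^{h(j-1)} .
\]
Then $a_jt^{h(j-1)}x=a_jx_jt^{n-h}+r_j$, where $r_j$ depends only on $a_j,x_{j+1},\dots,x_L$. Starting from $g_0=g$, define
\begin{align*}
 g_j(a_{\le j},x_{>j},b)&=\EE_{x_j}\,g_{j-1}(a_{<j},x_{\ge j},b+a_jt^{h(j-1)}x)\\
 &=\EE_{x_j}\,\xi_{a_j}(x_j)\,g_{j-1}(a_{<j},x_{\ge j},b+r_j).
\end{align*}
The second equality holds because each $g_j$ inherits the transformation rule under $H$. The shift by $r_j$ does not involve $x_j$, so it disappears when the $s$-th power of the norm is averaged over $b$. By \eqref{eq:walsh}, $\norm{g_j}_{L_s}\le\frac12\norm{g_{j-1}}_{L_s}$. Finally, $g_L(a,b)=\EE_x\,g(x,ax+b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolin}]
(i) Suppose that $u$ represents $\mathcal L$ with margin $\gamma$ in a space $F$ of non-trivial type. On $R_n^2$, with $n=hL$, put
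\[
 g(x,y)=\tfrac12\bigl(u(x,y+t^{n-1})-u(x,y)\bigr).
\]
The functional belonging to the line $(a,b)$ is at least $\gamma/2$ on $g(x,ax+b)$, for every $x$. Lemma~\ref{lem:fft} gives $\gamma/2\le2^{h-L}$ for every $L$, so $\gamma\le0$.

(ii) Let $\Gamma$ be the point--line incidence graph of $\mathcal L$. The equation $y=ax+b$ is symmetric in $(x,y)$ and $(a,b)$. So, by Lemma~\ref{lem:lines}, the vertex neighborhoods of $\Gamma$ form a system of VC dimension two. Let $X$ be $\ell_1$ over the vertices of $\Gamma$, with the norm
\[
 \norm z=\norm z_1+\nu(z),\qquad \nu(z)=\sup\{|z_u|+|z_v|:uv\text{ is an edge of }\Gamma\}.
\]
The vectors $e_v/2$ have norm $1$. Two of them are at distance $2$ if the vertices are adjacent, and at distance $3/2$ otherwise. An identity as in the statement would therefore represent $\mathcal L$ with positive margin, using rescaled versions of $\Phi$ and $-\Psi$. This contradicts (i).

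It remains to bound the VC dimension. Let $n$ points be shattered, with \eqref{eq:normalize} holding for all centers. Round each coordinate towards zero to a multiple of $\delta/16$, and denote the resulting vectors by $x_i'$ and $c'$. They have at most $m=\lceil32/\delta\rceil$ non-zero coordinates, and
\[
 |\nu(x_i-c)-\nu(x_i'-c')|\le\delta/4 .
\]

Let $U$ be the union of the supports of the $x_i'$, so that $|U|\le nm$. Since $\Gamma$ has no isolated vertices, the vector $(\nu(x_i'-c'))_{i\in[n]}$ is determined by the following data: the list of non-zero values of $c'$; the graph induced on its support; and, for each vertex of that support, which element of $U$ it is, if any, and its neighborhood in $U$. By the Sauer--Shelah lemma, there are at most $\exp(Cm^2+Cm\log n)$ possibilities.

Apply \eqref{eq:max} to these vectors, whose entries are bounded by $3$. For the term $\norm{x_i-c}_1$ use property $(P_2)$ of $\ell_1\subset L_1$. As in the proof of Theorem~\ref{thm:orlicz}, shattering gives
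\[
 \frac{n\delta}2\le\EE\sup_{\norm c\le2}\sum_i\eps_i\norm{x_i-c}\le\frac{n\delta}4+C\sqrt n\,\bigl(m+\log^C(8n)\bigr).
\]
Hence $n\le C'\delta^{-4}$.
\end{proof}

\section{The Dense Neighborhood Lemma}\label{sec:dnl}

A counterexample to the DNL must control all pairwise distances, so we replace averaging by Ramsey theory. Bourneuf, Kiladjian and Thomass\'e \cite{BKT} use Ramsey theorems in a related way, to force prescribed patterns in disambiguations.

\begin{lem}[Product Ramsey]\label{lem:product}
For every finite graph $G$ and all $r,L$ there are finite graphs $H_1,\dots,H_L$ with the following property. Color with $r$ colors the tuples $(e_1,\dots,e_L)$, where $e_j$ is an unordered pair of distinct vertices of $H_j$. Then there are induced copies of $G$ in the graphs $H_j$ on which the color depends only on which of the $e_j$ are edges.
\end{lem}

\begin{proof}
For $L=1$, apply Proposition~\ref{prp:ramsey} to $G$, apply it again to the complement of the resulting graph, and take the complement.

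For $L>1$, choose $H_1,\dots,H_{L-1}$ by induction for $r^2$ colors. Let $m$ be the number of tuples $(e_1,\dots,e_{L-1})$, and choose $H_L$ by the case $L=1$ for $r^m$ colors. Color each $e_L$ by the coloring that it induces on the shorter tuples. On a suitable copy of $G$, one coloring occurs for all edges and one for all non-edges. Apply the induction hypothesis to this pair of colorings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnl}]
Put $\Lambda=2^{|1/p-1/2|}$. For a graph $H$ on $[n]$, use the involutions on $\R^{\FF_2^n}$ from Section~\ref{sec:schatten} to define the standard Pauli representation
\[
 \gamma_v=V_{\{v\}}\prod_{u<v,\ uv\in E(H)}U_u .
\]
These are symmetric involutions. Two of them anticommute if the vertices are adjacent, and commute otherwise. Their product has zero diagonal. As before, $2^{-n/p}\norm{\gamma_u-\gamma_v}_p$ equals $2^{1/2}$ in the first case and $2^{1-1/p}$ in the second. Rescale, and use the complement of $H$ if $p<2$. We obtain matrices, again denoted by $\gamma_v$, at distance $1$ on edges and $\Lambda$ on non-edges.

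We may assume that $\norm\cdot_p\le\nu\le K\norm\cdot_p$ and, after enlarging it, that the given graph $G$ has an edge and a non-edge. Choose $b>1$ and $L$ so that
\[
 \Lambda(Kb)^{-1/L}>b(1+\tau).
\]
To a tuple of pairs $e_j=\{u_j,v_j\}$ in graphs $H_1,\dots,H_L$, associate the tensor product
\[
 z=\bigotimes_{j=1}^L(\gamma_{u_j}-\gamma_{v_j}),
\]
placed in a corner of $S_p$. It is defined up to sign, and $\norm z_p=\Lambda^m$, where $m$ is the number of non-edges in the tuple. Color the tuple by $\lfloor\log_b\nu(z)\rfloor$. The number of colors is bounded independently of the graphs, so we may take the graphs and the copies of $G$ from Lemma~\ref{lem:product}.

For $0\le j\le L$, consider tuples in these copies consisting of $j$ non-edges followed by $L-j$ edges. There is $t_j$ such that all of them satisfy $t_j\le\nu(z)<bt_j$. Since $t_L/t_0\ge\Lambda^L/(Kb)$, some $j$ has $t_j>b(1+\tau)t_{j-1}$.

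Fix non-edges in the positions before $j$ and edges in the positions after $j$. For a vertex $v$ of the $j$-th copy of $G$, put $\gamma_v$ in position $j$ of the tensor product and divide by $bt_{j-1}$. The resulting points $y_v$ have the required distances.

Now take $G$ to be a uniformly random graph on $n$ vertices. With probability tending to $1$, it has diameter $2$, minimum degree at least $n/3$, and domination number at least $\frac12\log_2n$. The corresponding points satisfy the hypothesis of the DNL with $\rho=2$ and $\beta=1/3$. The centers of a cover by balls of radius $1+\tau$ form a dominating set, so their number is unbounded.

Conversely, by the net theorem for PCCs \cite[Theorem~8]{BCT}, finiteness of $\vc_X(\tau)$ implies the DNL with $O\bigl((\vc_X(\tau)+1)\beta^{-1}\log(e/\beta)\bigr)$ balls. The assertion about $S_4$ therefore follows from Theorem~\ref{thm:schatten}(iii).
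\end{proof}

\appendix
\section{Estimates for Rademacher averages}

Put $\ell=\log(8n/R)\ge2$. We write $a\lesssim b$ if $a\le\ell^Cb$, where $C$ is independent of $n$, $R$ and the points.

\begin{proof}[Proof of Lemma~\ref{lem:modular}]
We prove an estimate in $Y$ and then integrate it. For $y_1,\dots,y_n,c\in Y$, put
\[
 g_i(c)=\varphi(\norm{y_i-c})-\varphi(\norm{y_i}),
\]
and define $u_0$ by $\varphi(u_0)=\frac1n\sum_i\varphi(\norm{y_i})$. Convexity gives $\norm{y_i}\le nu_0$.

We claim that there are a number $W\lesssim Rn^{1-1/q}$, independent of the $y_i$, and a random variable $\Xi\ge0$ with $\EE\Xi\le W\varphi(u_0)$, such that
\begin{equation}\label{eq:pointwise}
 \Bigl|\sum_i\eps_ig_i(c)\Bigr|\le W\varphi(\norm c/R)+\Bigl|\sum_i\eps_i\Bigr|\varphi(\norm c)+\Xi
 \qquad\text{for all }c\in Y.
\end{equation}
If $u_0=0$, take $\Xi=0$. Assume now that $u_0>0$.

\emph{One scale.} For $u\ge u_0$, let $Z(u)=\sup_{\norm c\le Ru}|\sum_i\eps_ig_i(c)|$. Group the indices by the least $j\ge0$ with $\norm{y_i}\le2^ju$, and let $n_j$ be the size of group $j$. Only values with $2^j\le2n$ occur. By \eqref{eq:growth} and the definition of $u_0$,
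\[
 n_j\varphi(2^ju)\le Cn\varphi(u).
\]
On $[0,2^{j+1}u]$, the Lipschitz constant of $\varphi$ is at most $C\varphi(2^ju)/(2^ju)$. Apply the contraction principle, and then $(P_q)$ rescaled by $2^ju$. The contribution of group $j$ to $\EE Z(u)$ is
\begin{align*}
 \lesssim R\,2^{-j}\varphi(2^ju)\,n_j^{1-1/q}
 &=R\bigl(n_j\varphi(2^ju)\bigr)^{1-1/q}\bigl(2^{-jq}\varphi(2^ju)\bigr)^{1/q}\\
 &\lesssim Rn^{1-1/q}\varphi(u).
\end{align*}
Summing over $j$ gives $\EE Z(u)\le W_0\varphi(u)$, where $W_0=\ell^CRn^{1-1/q}$.

\emph{Moderate centers.} Let $u_l=2^lu_0$ for $0\le l\le\lceil\log_2(n^2/R)\rceil$. By \eqref{eq:growth}, there is an integer $1\le m\le C\ell$, independent of the $y_i$, with $\sum_l\varphi(u_l)\le2^m\varphi(u_0)$. Put $W_1=2C_0\sqrt m\,W_0$ and
\[
 \Xi=W_1\varphi(u_0)+\sum_l\bigl(Z(u_l)-W_1\varphi(u_l)\bigr)_+ .
\]
By \eqref{eq:tail}, $\EE\Xi\le2W_1\varphi(u_0)$. If $\norm c\le n^2u_0$, take the least $l$ with $\norm c\le Ru_l$. Then $\varphi(u_l)\le\varphi(u_0)+K2^q\varphi(\norm c/R)$. So \eqref{eq:pointwise} holds for this $c$ as soon as $W\ge K2^qW_1$.

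\emph{Large centers.} If $\norm c>n^2u_0$, then $\norm{y_i}\le\norm c/n$. Convexity and \eqref{eq:growth} give
\[
 |g_i(c)-\varphi(\norm c)|\le C\varphi(\norm c)/n .
\]
Since $\varphi(\norm c)\le R\varphi(\norm c/R)$, inequality \eqref{eq:pointwise} holds as soon as $W\ge CR$. This proves the claim.

The variable $\Xi$ is a Borel function of $(y_1,\dots,y_n)$. Apply \eqref{eq:pointwise} to $y_i=x_i(\omega)$ and $c(\omega)$, and integrate over $\omega$. We have $I_\varphi(c/R)\le1$, $I_\varphi(c)\le R$ and $\int\varphi(u_0)\le1$. The expected supremum in the lemma is therefore at most $2W+R\sqrt n\lesssim Rn^{1-1/q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The $p$-th root is not Lipschitz near zero, so we sort the centers by their distance from the sample. Let $x_1,\dots,x_n$ lie in the unit ball of $L_p(Y)$, and put $x_0=0$. Given $\norm c\le R$, let $x_j$ be a point nearest to $c$ among $x_0,\dots,x_n$. Then $\norm{c-x_j}\le R$ and $\norm{x_j}\le2R$.

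If $\norm{c-x_j}\le R/n$, replacing $c$ by $x_j$ changes the Rademacher sum by at most $R$. The sum for the single center $x_j$ has expected absolute value at most $2R\sqrt n$. Otherwise $c$ belongs to one of the sets
\[
 C_{j,r}=\{c:\ \norm{c-x_j}\le r,\ \ \norm{c-x_i}\ge r/2\text{ for all }i\},
\]
where $r=2^{-l}R\in[R/n,R]$. There are $O(n\log 2n)$ sets and single centers to consider. By \eqref{eq:max}, it suffices to treat one non-empty set $C_{j,r}$ with $\norm{x_j}\le2R$.

Fix $c_0\in C_{j,r}$. Since $\norm{c_0}\le3R$, replacing the subtracted terms $\norm{x_i}$ by $\norm{x_i-c_0}$ costs at most $3R\sqrt n$ in expectation. Every $c\in C_{j,r}$ satisfies $\norm{c-c_0}\le2r$.

Group the indices by the least $s\in\{4r,8r,16r,\dots\}$ with $\norm{x_i-c_0}\le s$. Then $s\le8$, so $\log(s/r)=O(\ell)$ and there are $O(\ell)$ groups. For $i$ in group $s$ and $c\in C_{j,r}$, we have $\norm{x_i-c}\ge s/8$. For $s=4r$ this is part of the definition of $C_{j,r}$. For larger $s$ it follows from $\norm{x_i-c}\ge s/2-2r$.

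On $[(s/8)^p,\infty)$, the $p$-th root has Lipschitz constant at most $(s/8)^{1-p}$. Apply the contraction principle. Then apply Lemma~\ref{lem:modular} with $\varphi(t)=t^p$ to the points $(x_i-c_0)/s$, with $2r/s$ in place of $R$. The group contributes
\[
 \lesssim s^{1-p}\cdot s^p\cdot\frac rs\,n^{1-1/q}\le Rn^{1-1/q}.
\]
Summing over the groups completes the proof.
\end{proof}

\end{document}
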